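# First-Order Optimal Online Anomaly Detection in Large Networks under Node-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider online anomaly detection over $N$ nodes when the alarm time must be $(\epsilon,\delta)$-differentially private with respect to the removal of any node's entire, unbounded data stream. Samples are independent over time but may be dependent across nodes. Delay is measured by Lorden's criterion, and the probability of a false alarm by time $t$ is at most $te^{-b}$. We let $b\to\infty$ with $\epsilon$ fixed, $\delta=o(1/b)$, and $N$, $1/\delta$ and the relevant sample sizes at most $\exp(o(b^{1/3}))$. We bound the optimal private delay from both sides by a non-private quantity: the number of samples that the slowest subnetwork needs to test for the anomaly at level $e^{-(b-\epsilon k)}$, where $k$ is the number of nodes it leaves out. The two bounds differ in the miss probability of these tests and by an arbitrarily small relative change in $b$. They agree to first order in two models. For independent nodes with known laws and information numbers $I_n$, under tail and regularity conditions, the optimal delay $T$ solves $\sum_n\min\{TI_n,\epsilon\}=b$. Hence, for identical nodes, privacy is free to first order if $\lim\epsilon N/b>1$, and the delay is exponential in $b$ if $\lim\epsilon N/b<1$. For independent p-values with a small, unknown and time-varying mean decrease, we obtain the price of privacy in closed form. Our detector assumes trusted computation and is not computationally efficient.**

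***Index Terms*—Network anomaly detection, quickest change detection, node-level differential privacy, privacy-anomaly detection tradeoff.**

## I. INTRODUCTION

A network operator should learn quickly that an anomaly has occurred, while learning little about any single device. Kurt, Yilmaz, Wang, and Mosterman [1] proposed a detector for this purpose. It aggregates noisy local p-values and feeds them to a cumulative sum (CUSUM) test. Their privacy proof composes in parallel over time, so it covers one score of one node at one time. A device, however, reports for as long as the network is monitored. This paper asks how quickly an anomaly can be detected, by any method, when everything a node ever reports is protected by a single privacy budget.

### A. Background

Without privacy, a false alarm period of $\zeta=e^b$ costs a worst-case delay of about $b/I$, where $I$ is the Kullback-Leibler (KL) information of the whole network [2]. Differential privacy (DP) [3] limits the effect of one unit of data on the law of the output. In event-level DP the unit is a sample. In node-level (or user-level) DP it is a whole stream, which can influence all of the roughly $e^b$ decisions made before an alarm.

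### B. Related Work

Private change detection is studied in [4]–[7] with a trusted curator and in [8] with local randomization. Xie and Zhang [6] analyze a private CUSUM test, and [7] extends it to multiple streams. All of these works protect individual samples. Optimal private tests and e-values for simple hypotheses are studied in [5], [9]. To our knowledge, the optimal delay under node-level $(\epsilon,\delta)$-DP has not been determined.

The standard tool for private monitoring is the sparse vector technique [10], [3]. It needs less noise for monotone queries [11], and capping the noise can remove a dependence of $\delta$ on the horizon [12]. We use both ideas. Cohen, Lyu, Nelson, Sarlós, and Stemmer [13] show, for constant $\epsilon$ and small $\delta$, that privately noticing that $k$ events have occurred within $T$ steps requires $k=\Omega(\log T)$. Our lower bound adapts their nested-interval argument. We make its exponent sharp and combine it with a change of measure on the other nodes.

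Our detector uses the fact that hitting numbers have sensitivity one. This fact underlies the shifted inverse mechanism [14] and its black-box versions [15], [16], which treat a single query. We also use a multiplicative-weights potential [17]. Such a potential limits the number of privacy-relevant rounds in [18]. There the weights are updated from private outputs. Here they are placed on subnetworks and computed from the raw data, and only a jump of the potential is announced.

### C. Contributions

The asymptotic statements below hold in the regime of Eq. (10), with the size restrictions given in each result.

- We turn any sufficiently accurate family of non-private subnetwork tests into a node-level private detector (Theorems 1–3). The loss in the false alarm exponent is $b^{2/3}$ times a logarithmic factor.
- We prove a lower bound for all private detectors (Theorem 4). The two bounds reduce the private problem to non-private testing, with a discount of $\epsilon$ nats per omitted node (Theorem 5).
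- For known laws with light-tailed log-likelihood ratios, we find the first-order optimal delay under a regularity condition. For independent identical nodes there is a sharp transition at $N=b/\epsilon$, above which privacy has no first-order cost (Corollary 1). A purely private detector, such as a standard sparse vector test, can be slower by a factor of order $1/\epsilon$ (Remark 4).
- For the p-value model of [1] with a small mean decrease, we find the exact first-order price of privacy (Corollary 2).

### D. Organization

Section II formulates the problem and Section III constructs the detector. Section IV states the general results, Section V evaluates them in two models, and Section VI concludes. Proofs are in the Appendix. Logarithms are natural, and Table I lists the main symbols.

| Symbol | Definition |
|---|---|
| $\tau,\ \Gamma$ | Change-point, stopping time |
| $\zeta=e^b$ | False alarm parameter |
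| $S,\ k(S)$ | Subnetwork $S\subseteq[N]=\{1,\dots,N\}$, number of nodes outside it |
| $w$ | Window length |
| $\beta_S(w,a)$ | Least miss probability of $S$ at level $e^{-a}$ |
| $J^*$ | Optimal private worst-case delay |

TABLE I: Main symbols.

## II. PROBLEM DESCRIPTION

At each time $t\ge1$, node $n$ reports either an element of a standard Borel space or the symbol $\perp$, which means that it is absent. Under nominal conditions, the network vectors $\mathbf x_t$ are i.i.d. with law $P$, except that an arbitrary deterministic set of entries is replaced by $\perp$. We write $\mathbb P_\infty$ for any such law.

An anomaly is a sequence $Q=(Q_1,Q_2,\dots)$ of laws $Q_i\ll P$. From the change-point $\tau$ on, all nodes are present and $\mathbf x_{\tau+i-1}\sim Q_i$ independently of the past. The anomaly lies in a class $\mathcal Q$ that is closed under deletion of the first term. Nothing is assumed about dependence across nodes.

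A detector is a randomized stopping time $\Gamma$. Two data streams are *neighbors* if one is obtained from the other by replacing all reports of one node by $\perp$. For $\epsilon>0$ and $0<\delta<1$, we require
$$\mathbb P(\Gamma(\mathbf x)\in E)\le e^\epsilon\,\mathbb P(\Gamma(\mathbf x')\in E)+\delta\tag{1}$$
for all neighbors $\mathbf x,\mathbf x'$ and all $E\subseteq\mathbb N\cup\{\infty\}$. We also require, for every pattern of absences,
$$\mathbb P_\infty(\Gamma\le t)\le t/\zeta,\qquad t\ge1.\tag{2}$$
Following Lorden [2], the worst-case average detection delay (ADD) is
$$J(\Gamma)\triangleq\sup_{Q\in\mathcal Q}\ \sup_{\tau\ge1}\ \sup_{\mathbf x_{1:\tau-1}}\mathbb E_{\tau,Q}\left[\Gamma-\tau+1\mid \mathbf x_{1:\tau-1},\ \Gamma\ge\tau\right].$$
The last supremum is over all histories that the detector survives with positive probability. Let $J^*$ be the infimum of $J(\Gamma)$ subject to Eqs. (1) and (2).

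*Remark 1:* Eq. (2) holds for CUSUM with threshold $b$, and it gives a false alarm period $\mathbb E_\infty[\Gamma]\ge\zeta/2$. A constraint on $\mathbb E_\infty[\Gamma]$ alone would make the problem trivial. One could stop at time 1 with probability $1-\delta$ and otherwise run a non-private detector with period $\zeta/\delta$.

Our benchmark involves no privacy and no stopping. For $S\subseteq[N]$, let
$$\beta_S(w,a)\triangleq\inf_{\varphi:\ \mathbb E_P[\varphi]\le e^{-a}}\ \sup_{Q\in\mathcal Q}\mathbb E_Q[1-\varphi],$$
where $\varphi$ ranges over $[0,1]$-valued functions of the first $w$ samples of the nodes in $S$. This quantity is nonincreasing in $w$, nondecreasing in $a$, and zero for $a\le0$.

## III. SOLUTION APPROACH

A noisy threshold test may fire at every step. Over $e^b$ steps, this forces a margin of order $b/\epsilon$ between nominal and anomalous values of a sensitivity-one statistic. A much smaller margin suffices if only a few steps can come near the threshold, but a worst-case history can contain many near misses.

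We therefore monitor the increments of bounded nondecreasing potentials, which can be large only a few times on any stream. A history can exhaust a potential only by making many subnetworks look anomalous repeatedly. In that case a second alarm shortens the remaining horizon, by a factor of about $e^\epsilon$ for each node that must be blamed. Smaller subnetworks with lower thresholds then take over.

### A. Subnetwork Tests

Fix a window length $w\ge1$. With constants $A,C$ that depend only on $\epsilon$ and are chosen in Appendix A, let
$$\ell=\log(2Nwb/\delta),\qquad\theta=\ell b^{-1/3},\qquad s=\theta b,\qquad r=Cs,$$
$$m=\lceil Ab^{1/3}\rceil,\qquad g=2m^2,\qquad\lambda=\epsilon\,\frac{1-\theta}{1+\theta},$$
$$\delta_1=\frac{\delta}{2+2e^\epsilon},\qquad z=\zeta\,\delta_1^{-1/\theta},\qquad\kappa=\left\lfloor\frac{\log z}{\lambda}\right\rfloor.$$
The construction assumes that
$$b\ge2,\qquad r\le b,\qquad\beta_S\big(w,\,b+r-\epsilon k(S)\big)<e^{-r}\ \text{ for all }S\subseteq[N].\tag{3}$$
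Thresholding the corresponding tests at $1/2$ gives, for every $U\subseteq[N]$, a rejection region $\mathcal A_U$ with
$$P(\mathcal A_U)\le2e^{\epsilon k(U)-b-r},\qquad\sup_{Q\in\mathcal Q}Q(\mathcal A_U^c)\le2e^{-r}.\tag{4}$$

We say that $U$ *fires* at time $t\ge w$ if its nodes are present at times $t-w+1,\dots,t$ and their data in this window lie in $\mathcal A_U$. For $k(S)\le\kappa$, let
$$\mathcal F_t(S)\triangleq\{U\subseteq S:\ |S\setminus U|=g,\ U\text{ fires at }t\}.$$
Appendix A shows that $N>\kappa+g$, so these sets $U$ are nonempty. We say that $S$ is *flagged* at $t$ if $\mathcal F_t(S)\neq\emptyset$.

For a family $\mathcal F$ of nonempty sets, $\operatorname{hit}(\mathcal F)$ denotes the least size of a set of nodes that meets every member. In particular, $\operatorname{hit}(\emptyset)=0$.

### B. Slow Alarm

Let $L_k\triangleq ze^{-\lambda(k-g)}$. A set $S$ with $k(S)\le\kappa$ is *convicted* by time $t$ if it is flagged at $m$ times $t_1<\dots<t_m\le t$ that are congruent modulo $w$ and satisfy $t_m-t_1\le L_{k(S)}$. Define
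$$\Delta_t\triangleq\operatorname{hit}(\{S:\ S\text{ is convicted by time }t\}),\qquad\Lambda_t\triangleq\sum_{u=1}^te^{\lambda\Delta_u}.$$
Thus $\Delta_t$ is the number of nodes that must be blamed for the history, and it is nondecreasing in $t$. Draw $Z$ with $\mathbb P(Z>y)=(1+y/\zeta)^{-\theta}$ for $y\ge0$, and set
$$\Gamma_{\rm s}\triangleq\min\{t\ge1:\ \Lambda_t\ge\min(Z,z)\}.\tag{5}$$

### C. Fast Alarm

For $t\ge w$ and $k(S)\le\kappa$, define the *depth*
$$d_t(S)\triangleq\min\big\{g,\ \operatorname{hit}(\mathcal F_t(S)),\ (\Delta_{t-w}-k(S)+g)^+\big\}.\tag{6}$$
The last term switches $S$ on gradually as $\Delta$ approaches $k(S)$.

Let $c_{t,i}(S)$ be the number of times $u\in\{t,t-w,t-2w,\dots\}$ with $u\ge w$ and $d_u(S)>i$. For $t\ge0$ and $0\le k\le\kappa$, define the *score* and the *potential*
$$\sigma_t(S)\triangleq\min_{i\in\{0,\dots,g\}}\{i+m\,c_{t,i}(S)\},\tag{7}$$
$$W_{t,k}\triangleq\sum_{S:\,k(S)=k}e^{-s\sigma_t(S)/m},\qquad\Phi_{t,k}\triangleq-\frac ms\log\frac{W_{t,k}}{\binom Nk}.$$
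The *jump* is $j_t\triangleq\max_{k\le\kappa}(\Phi_{t,k}-\Phi_{t-w,k})$ for $t\ge w$, and $j_t\triangleq0$ for $t<w$.

Let $\nu_0$ be Laplace with scale $2/(\theta\epsilon)$, and let $\nu_1,\nu_2,\dots$ be Laplace with scale $4/(\theta\epsilon)$. These variables and $Z$ are independent. Set
$$\Gamma_{\rm f}\triangleq\min\left\{t:\ j_t\ge\tfrac m2,\ \text{ or }\ \big(j_t\ge1\text{ and }j_t+\nu_t\ge\tfrac m4+\nu_0\big)\right\}.\tag{8}$$

**Algorithm 1** Node-level private detector

1. Draw $Z$ and $\nu_0$.
2. At each time $t$, determine which sets fire, are flagged, and are convicted.
3. Update $\Delta_t$, $\Lambda_t$, the scores, and $j_t$, and draw $\nu_t$.
4. Declare an anomaly at $\Gamma=\min\{\Gamma_{\rm s},\Gamma_{\rm f}\}$.

*Remark 2:* Only $\Gamma$ is released. The other quantities must be computed by a trusted party or inside a secure computation. The lower bound below applies to every architecture in which the operator's view is node-level private, since $\Gamma$ is obtained from that view by post-processing.

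## IV. ANALYSIS

### A. Differential Privacy

**Lemma 1:** Let $\mathbf x'$ be obtained from $\mathbf x$ by erasing one node, and mark its statistics with primes. Then $0\le\Delta_t-\Delta_t'\le1$ and $|j_t-j_t'|\le1$ for all $t$. Moreover, on every stream, $j_t\ge1$ for at most $(\kappa+1)wg$ values of $t$.

**Theorem 1:** Under Eq. (3), Algorithm 1 satisfies Eq. (1).

*Proof.* See Appendix B for both statements. ∎

### B. Anomaly Detection Performance

*1) False Alarms:* Most subnetwork tests fire far too often to be used directly. The next result shows that the detector nevertheless meets the constraint.

**Theorem 2:** Under Eq. (3), Algorithm 1 satisfies Eq. (2).

*Proof.* See Appendix C. ∎

*2) Average Detection Delay:* Whatever the history, one window of anomalous data almost always suffices.

**Theorem 3:** Under Eq. (3), Algorithm 1 has $J(\Gamma)\le w/(1-3e^{-s/2})$.

*Proof.* See Appendix D. ∎

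Conversely, a fast private detector can exist only if the subnetworks have good tests.

**Theorem 4:** Let $S\subseteq[N]$ and $k=k(S)$. Let $h\ge1$ be an integer with $(k+h)e^{\epsilon h}\delta\le1/8$. Then, for all integers $w\ge1$ and all $a\ge0$,
$$J^*\ge w\left[\beta_S(w,a)-16\,w\,e^{a-b}\big(3e^{\epsilon h}\big)^{\lceil k/h\rceil}\right].\tag{9}$$

*Proof.* See Appendix E. ∎

### C. Optimal Privacy-Anomaly Detection Tradeoff

From now on $N,\delta,P,\mathcal Q$ may vary with $b$, and
$$b\to\infty,\qquad\epsilon\text{ is fixed},\qquad\delta=o(1/b),\qquad\log(N/\delta)=o(b^{1/3}).\tag{10}$$
For example, $N$ and $1/\delta$ may be polynomial in $b$. Define the sample size of the slowest subnetwork by
$$D(y,\beta)\triangleq\min\{w\ge1:\ \beta_S(w,\,y-\epsilon k(S))\le\beta\ \text{ for all }S\subseteq[N]\}.$$

**Theorem 5:** Assume Eq. (10).

(a) Fix $\eta,\xi\in(0,1)$, and let $D_-=D((1-\eta)b,\,1-\xi)$ and $D_+=D((1+\eta)b,\,e^{-\xi b})$. If $\log D_+=o(b^{1/3})$, then
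$$(1-\xi-o(1))\,(D_--1)\ \le\ J^*\ \le\ (1+o(1))\,D_+.$$

(b) Fix $\rho\in[0,1)$. Suppose that some anomaly leaves unchanged the law of a subnetwork $S$ with $\epsilon k(S)\le(\rho+o(1))b$. Then $J^*\ge\zeta^{1-\rho-o(1)}$.

*Proof.* See Appendix F. ∎

*Remark 3:* Suppose instead that nodes are never absent and that neighbors differ by an arbitrary replacement of one stream. Theorem 4 still holds (see Appendix E). Algorithm 1, run with parameters $\epsilon/2$ and $\delta/(1+e^{\epsilon/2})$, is $(\epsilon,\delta)$-private in this sense. Under that convention our bounds leave a factor of two in $\epsilon$.

## V. PERFORMANCE EVALUATION

We now evaluate Theorem 5 analytically.

### A. Known Data Models

Let the post-change vectors be i.i.d. with a known law $Q$. Let $\mathcal L_S=\log(dQ_S/dP_S)$ be the log-likelihood ratio of subnetwork $S$, and let $I_S=\mathbb E_Q[\mathcal L_S]<\infty$. Assume that, for a fixed $c_0\ge1$ and all $S$,
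$$\log\mathbb E_Q\big[e^{u(\mathcal L_S-I_S)}\big]\le c_0u^2I_S,\qquad|u|\le1.\tag{11}$$
Every Gaussian mean shift, with any nonsingular covariance across nodes, satisfies this with $c_0=1$. With the convention $0/0=0$, let
$$T(y)\triangleq\max_{S\subseteq[N]}\frac{(y-\epsilon k(S))^+}{I_S}.$$

**Corollary 1:** Assume Eqs. (10) and (11). Suppose that $T(b)\to\infty$, that $\log T(b)=o(b^{1/3})$, and that $T((1+\eta_0)b)=O(T(b))$ for some fixed $\eta_0>0$. Then
$$J^*=(1+o(1))\,T(b).$$
For independent nodes with KL numbers $I_1,\dots,I_N$, the value $T(b)$ is the least solution $T$ of
$$\sum_{n=1}^N\min\{TI_n,\ \epsilon\}=b.\tag{12}$$
In particular, suppose that all $I_n=I$, that $\epsilon N/b\to\rho$, and that $b/(NI)\to\infty$ with logarithm $o(b^{1/3})$. Then
$$J^*=(1+o(1))\frac{b}{NI}\quad\text{if }\rho>1,\qquad\qquad J^*\ge\zeta^{1-\rho-o(1)}\quad\text{if }\rho<1.$$

*Proof.* See Appendix G. ∎

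By Eq. (12), each node contributes all of its evidence until it has contributed $\epsilon$ nats, and nothing afterwards. For $\rho>1$, the private delay equals the non-private optimum to first order.

*Remark 4:* For small $\epsilon$, this is impossible with $\delta=0$. Take identical nodes as above with $\epsilon N=2b$, so that $J^*\sim\epsilon/(2I)$. Let a purely private detector satisfy Eq. (2) and have mean delay $J_1$ at $\tau=1$. It stops by time $w=\lfloor2J_1\rfloor$ with probability at least $1/2$.

By Pinsker's inequality, each node's first $w$ samples can be coupled with nominal ones so that they differ with probability at most $v=\sqrt{wI/2}$. With probability at least $3/4$, at most $4Nv$ nodes differ. A replacement takes two neighbor steps, so $w/\zeta\ge e^{-8\epsilon Nv}/4$. Either $w\ge1/I$, or $\log w=o(b)$ and hence $v\ge1/16-o(1)$. In both cases $J_1\ge(1-o(1))J^*/(128\epsilon)$.

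### B. Data-Driven p-Values

Consider the idealized p-value model of [1]. Nominal reports are i.i.d. uniform on $[0,1]$. After the change, the reports are independent over nodes and time, with arbitrary densities and with means at most $1/2$. At each time, the network average of these means is at most $1/2-\gamma$. The affected nodes and their laws are unknown and may vary over time. Let $J_0\triangleq b/(6N\gamma^2)$.

**Corollary 2:** Assume Eq. (10), $\gamma\to0$, and $2\epsilon N\gamma/b\to\rho\in(0,\infty)$. The optimal delay without privacy is $(1+o(1))J_0$, and
$$\frac{J^*}{J_0}\to\begin{cases}1,&\rho\ge2,\\[4pt]\dfrac{\rho^2}{4(\rho-1)},&1<\rho<2.\end{cases}$$
If $\rho<1$, then $J^*\ge\zeta^{1-\rho-o(1)}$.

*Proof.* See Appendix H. ∎

## VI. CONCLUDING REMARKS

We have bounded the optimal node-level private delay from both sides by non-private testing problems on subnetworks, and we have shown that the bounds meet in two models. In both, a sufficiently large network can protect entire streams at no first-order cost in delay.

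The results are asymptotic, and the detector enumerates exponentially many subnetworks. We do not know whether an efficient detector, or one that uses only secure summation as in [1], attains the same limit. The factor of two in Remark 3 also remains open.

## APPENDIX

### A. Choice of Constants

We choose $A\ge8$ and $C\ge3$ so that Eq. (3) implies
$$3\zeta(N+1)^\kappa\le e^{sm},\tag{13}$$
$$\big(2(\kappa+1)wg+1\big)e^{-m\theta\epsilon/64}\le\delta_1,\tag{14}$$
$$s+\log(6z/\zeta)+(\epsilon-\lambda)\kappa+2g\big(\epsilon+\log(N+1)\big)\le r.\tag{15}$$

Here implied constants depend only on $\epsilon$. We have $\ell\ge1$ and $\log(N+1)\le\ell$. Since $r\le b$, we have $\theta\le1/3$, so $\lambda\ge\epsilon/2$ and $\epsilon-\lambda\le2\theta\epsilon$. Also $\log(1/\delta_1)=O(\ell)$, so $\log(z/\zeta)=O(b^{1/3})$ and $\kappa=O(b)$. Finally, $g\le8A^2b^{2/3}$.

The logarithm of the left side of Eq. (13) is $O(\ell b)$, while $sm\ge A\ell b$. The logarithm of the prefactor in Eq. (14) is at most $O(\ell)+2\log A$, while $m\theta\ge A\ell$. Hence both inequalities hold for a large enough $A$. With this $A$ fixed, the left side of Eq. (15) is $O(A^2s)$, so Eq. (15) holds for a large enough $C$. Note also that $m\ge8$ and $s\ge b^{2/3}\ge9$.

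By Eq. (15) and $\lambda\kappa\le\log z$, we have $e^{\epsilon(\kappa+g)-b-r}\le1/6$. If $N\le\kappa+g$, it would follow that $\beta_\emptyset(w,b+r-\epsilon N)\ge5/6$, contrary to Eq. (3). Thus $N>\kappa+g$.

### B. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $n$ be the erased node. If $\mathcal F'\subseteq\mathcal F$ and every member of $\mathcal F\setminus\mathcal F'$ contains $n$, then
$$\operatorname{hit}(\mathcal F')\le\operatorname{hit}(\mathcal F)\le\operatorname{hit}(\mathcal F')+1.$$
Erasing $n$ stops the sets that contain $n$ from firing and does not affect the others. Hence this observation applies both to $\mathcal F_t(S)$ and to the family of convicted sets. It gives $0\le\Delta_t-\Delta'_t\le1$, and then $0\le d_t(S)-d'_t(S)\le1$.

Consequently $c_{t,i+1}\le c'_{t,i}\le c_{t,i}$. Since $c_{t,g}=0$, all scores lie in $[0,g]$. Clearly $\sigma'_t\le\sigma_t$. If the minimum defining $\sigma'_t$ is attained at $i<g$, then using $i+1$ in Eq. (7) gives $\sigma_t\le\sigma'_t+1$. If it is attained at $i=g$, then $\sigma_t\le g=\sigma'_t$. Therefore $0\le\Phi_{t,k}-\Phi'_{t,k}\le1$, which gives $|j_t-j'_t|\le1$.

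Each of the $\kappa+1$ potentials lies in $[0,g]$ and is nondecreasing along each of the $w$ residue classes. It therefore has at most $g$ increments of size at least one in each class. ∎

*Proof of Theorem 1.* Fix $\mathbf x,\mathbf x'$ as in Lemma 1. We compare each alarm with an idealized version.

*Slow alarm.* Let $\Gamma_{\rm s}^\circ=\min\{t\ge1:\Lambda_t\ge Z\}$. It equals $\Gamma_{\rm s}$ unless $Z>z$, which has probability at most $\delta_1$. Let $f(y)=(\theta/\zeta)(1+y/\zeta)^{-1-\theta}$ be the density of $Z$. Then
$$\mathbb P(\Gamma^\circ_{\rm s}=t)=e^{\lambda\Delta_t}\int_0^1f\big(\Lambda_{t-1}+ue^{\lambda\Delta_t}\big)\,du.$$
Passing from $\mathbf x'$ to $\mathbf x$ multiplies the prefactor and the argument of $f$ by numbers in $[1,e^\lambda]$. The value of $f$ is therefore multiplied by a number in $[e^{-\lambda(1+\theta)},1]$. So the ratio of the two probabilities lies in $[e^{-\lambda(1+\theta)},e^\lambda]$.

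*Fast alarm.* Let $\mathcal T=\{t:\ j_t\ge1\text{ or }j'_t\ge1\}$. This set does not depend on the noise, and $|\mathcal T|\le2(\kappa+1)wg$. Let $\Gamma_{\rm f}^\circ$ be the first $t\in\mathcal T$ with $j_t+\nu_t\ge m/4+\nu_0$, or $\infty$ if there is none.

We use the AboveThreshold theorem [3, Thm. 3.23]. Consider two query sequences that differ by at most one in each term, with Laplace noise of scale $2/\epsilon'$ on the threshold and $4/\epsilon'$ on each query. The theorem states that the probability of each outcome of the first-crossing test changes by a factor of at most $e^{\epsilon'}$. By Lemma 1, it applies to $\Gamma_{\rm f}^\circ$ with $\epsilon'=\theta\epsilon$.

By Eq. (14), with probability at least $1-\delta_1$ we have $|\nu_t|\le m/16$ for all $t\in\mathcal T\cup\{0\}$. On this event and for $t\in\mathcal T$, a jump $j_t\ge m/2$ forces a noisy crossing, and a noisy crossing forces $j_t\ge m/8\ge1$. Hence $\Gamma_{\rm f}=\Gamma^\circ_{\rm f}$ on both streams.

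*Combination.* The idealized alarms are independent, and $\lambda(1+\theta)+\theta\epsilon=\epsilon$. Thus the two laws of $\min\{\Gamma_{\rm s}^\circ,\Gamma_{\rm f}^\circ\}$ are within a factor $e^\epsilon$ of each other. On each stream, this minimum equals $\Gamma$ except with probability at most $2\delta_1$. Eq. (1) follows in both directions, with additive term $2(1+e^\epsilon)\delta_1=\delta$. ∎

### C. Proof of Theorem 2

We may assume $t<\zeta$. By Eq. (4), a set with $k(S)=k$ is flagged at a given time with probability at most
$$p_k\triangleq2N^ge^{\epsilon(k+g)-b-r}.$$
For $k\le\kappa$ we have $L_k\ge1$, and Eq. (15) gives
$$\log(L_kp_k)=\log(2z/\zeta)+(\epsilon-\lambda)k+(\epsilon+\lambda)g+g\log N-r\le-s.$$
Windows that end at distinct congruent times are disjoint, hence independent. So $S$ has a conviction with a given last time $t_m$ with probability at most $L_k^{m-1}p_k^m\le e^{-sm}$. There are at most $(N+1)^\kappa$ sets $S$. By Eq. (13),
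$$\mathbb P_\infty(\Delta_t>0)\le\frac t{3\zeta}.$$

Now suppose $\Delta_t=0$. Then $\Lambda_t=t<z$, so $\Gamma_{\rm s}\le t$ requires $Z\le t$. This has probability at most $\theta t/\zeta\le t/(3\zeta)$.

Further, $\Gamma_{\rm f}\le t$ requires a positive depth by time $t$. By Eq. (6), some $S$ with $k(S)<g$ must then be flagged by time $t$. By Eq. (15), this has probability at most $t(N+1)^gp_g\le t/(3\zeta)$. Adding the three bounds proves Eq. (2). ∎

### D. Proof of Theorem 3

Fix $Q$, $\tau$, the history, and values of all noise variables for which $\Gamma\ge\tau$. Let $t=\tau+w-1$ and $k=\Delta_{\tau-1}$. Survival implies $\Lambda_{\tau-1}<z$, and hence $k\le\kappa$.

*Step 1: The potential at level $k$ is not exhausted.* Let $S_0$ be the complement of a smallest set that meets all sets convicted by time $\tau-1$. Then $k(S_0)=k$, and $S_0$ is not convicted by time $\tau-1$.

Consider the times $u\le\tau-1$ that are congruent to $\tau-1$ modulo $w$ and have $d_u(S_0)>0$. The set $S_0$ is flagged at each of them. If $u_1$ is the first, Eq. (6) gives $\Delta_u>k-g$ for all $u\ge u_1$. Therefore
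$$(\tau-u_1)e^{\lambda(k-g)}\le\Lambda_{\tau-1}<z,$$
that is, $\tau-u_1<L_k$. Since $S_0$ is not convicted, there are at most $m-1$ such times. Taking $i=0$ in Eq. (7) gives $\sigma_{\tau-1}(S_0)\le m(m-1)$, so
$$W_{\tau-1,k}\ge e^{-s(m-1)}.\tag{16}$$

*Step 2: A fresh window raises almost every score.* Fix $S$ with $k(S)=k$. By Eqs. (4) and (15), except with probability at most $2N^ge^{-r}\le e^{-s}$, every $U\subseteq S$ with $|S\setminus U|=g$ fires at $t$.

On this event, any set of at most $g$ nodes misses some member of $\mathcal F_t(S)$. Since also $\Delta_{t-w}=k$, we get $d_t(S)=g$. Then $c_{t,i}(S)=c_{\tau-1,i}(S)+1$ for all $i<g$, and so
$$\sigma_t(S)\ge\min\{g,\ \sigma_{\tau-1}(S)+m\}.$$
Off this event, we still have $\sigma_t(S)\ge\sigma_{\tau-1}(S)$.

*Step 3: The potential jumps.* Summing over $S$ and using $g=2m^2$ gives
$$\mathbb E[W_{t,k}]\le2e^{-s}W_{\tau-1,k}+(N+1)^\kappa e^{-2sm}\le3e^{-s}W_{\tau-1,k},$$
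where the second inequality uses Eqs. (13) and (16). By Markov's inequality, $W_{t,k}\le e^{-s/2}W_{\tau-1,k}$ with probability at least $1-3e^{-s/2}$. In that case $j_t\ge m/2$, and Eq. (8) gives $\Gamma\le t$.

The history was arbitrary and $\mathcal Q$ is closed under shifts. Hence the same bound holds for each later block of $w$ samples, given the past and survival. The expected number of blocks until the alarm is thus at most $1/(1-3e^{-s/2})$. ∎

### E. Proof of Theorem 4

Let $\Gamma$ satisfy Eqs. (1) and (2), with $J=J(\Gamma)<\infty$. Divide time into blocks of length $w$. Let $\bar Q$ be a finite mixture of the laws of the first $w$ vectors under anomalies in $\mathcal Q$. Define
$$G=\{d\bar Q_S/dP_S^w\le e^a\},\qquad q=e^{-a}\big(\bar Q(G)-J/w\big).$$
We show that
$$q<16\,w\,e^{-b}\big(3e^{\epsilon h}\big)^{\lceil k/h\rceil}.\tag{17}$$
We may assume $q>0$.

*Step 1: Hiding anomalous blocks from $S$.* The measure $H=e^{-a}\bar Q(\cdot\cap G)$ has $S$-marginal $H_S\le P_S^w$. Extend $P_S^w-H_S$ to all nodes using the nominal conditional law given the data of $S$, and add the result to $H$. This yields a probability law $\tilde P\ge H$ with $S$-marginal $P_S^w$. Let $\mathbf Y$ be a stream with i.i.d. blocks of law $\tilde P$.

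Given any history and survival, Markov's inequality shows that the alarm occurs during a $\bar Q$-block with probability at least $1-J/w$. Since $\tilde P\ge H$, it occurs during a $\tilde P$-block with probability at least $q$.

*Step 2: Letting the other nodes join.* This step follows the nested intervals of [13], with nodes added in groups. Put
$$R=\lceil k/h\rceil,\qquad M=\lceil2e^{\epsilon h}\rceil\le3e^{\epsilon h},\qquad v=w\lceil1/q\rceil\le2w/q.$$
Split the nodes outside $S$ into $R$ groups of size at most $h$. Let $V_0=\{1,\dots,vM^R\}$, and let $\mu_0$ be the law of $\Gamma$ on $\mathbf Y$ with all these groups erased. That stream is nominal, so $\mu_0(V_0)\le vM^R/\zeta$.

For $i=1,\dots,R$, cut $V_{i-1}$ into $M$ equal intervals, and let $V_i$ be one of least $\mu_{i-1}$-mass. Restore the data of group $i$ from the first time of $V_i$ onward, and let $\mu_i$ be the resulting law of $\Gamma$. All these intervals are deterministic unions of blocks. Write $\pi_i=\mu_i(V_i)$. Applying Eq. (1) at most $h$ times and averaging over $\mathbf Y$ gives
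$$\pi_i\le e^{\epsilon h}\mu_{i-1}(V_i)+he^{\epsilon h}\delta\le\tfrac12\pi_{i-1}+he^{\epsilon h}\delta.$$
Since $Rh\le k+h$, it follows that $\sum_{i=0}^R\pi_i\le2\pi_0+1/4$.

*Step 3: Comparing the two bounds.* The times up to the end of $V_R$ consist of $V_R$ and, for each $i$, the part of $V_{i-1}$ that precedes $V_i$. On that part, $\mu_R=\mu_{i-1}$, because groups $i,\dots,R$ have not yet joined and $\Gamma$ is a stopping time. Hence
$$\mu_R(\{1,\dots,\max V_R\})\le\sum_{i=0}^R\pi_i\le2\pi_0+\tfrac14.$$
In the final stream, all nodes are present during the $\lceil1/q\rceil$ blocks of $V_R$. By Step 1, the left side is at least $1-1/e>1/2$. Thus $1/8<\pi_0\le vM^R/\zeta$, which gives Eq. (17).

*Step 4: Choosing the mixture.* The test $\mathbb 1_{G^c}$ has level at most $e^{-a}$ and miss probability $\bar Q(G)$ under $\bar Q$. The tests of level $e^{-a}$ form a convex, weak*-compact subset of $L^\infty(P_S^w)$. The miss probability is affine and continuous in the test, and also in the density of $\bar Q_S$ as an element of $L^1(P_S^w)$. For such a function on two convex sets, one of them compact, the infimum and supremum may be interchanged [19]. Hence $\sup_{\bar Q}\bar Q(G)\ge\beta_S(w,a)$. Together with Eq. (17), this proves Eq. (9). ∎

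For Remark 3, use in place of $\perp$ a nominal stream drawn conditionally on the $S$-part of $\mathbf Y$. Nothing else changes. Note also that for $S=[N]$ the proof uses neither Eq. (1) nor the condition on $\delta$.

### F. Proof of Theorem 5

Suppose $k(S)=O(b)$. Since $\delta=o(1/b)$, we can let $h\to\infty$ so slowly that $h=o(b)$ and Theorem 4 applies. Then
$$J^*\ge w\left[\beta_S(w,a)-w\,e^{a+\epsilon k(S)-b+o(b)}\right].\tag{18}$$

(a) Take $w=D_+$. Then $r=o(b)$, so Eq. (3) holds for large $b$. Theorems 1–3 give the upper bound.

For the lower bound, let $w=D_--1$, which we may assume is positive. For large $b$ we have $w\le D_+$, so $\log w=o(b)$. By the definition of $D_-$, some $S$ has $\beta_S(w,a)>1-\xi$ with $a=(1-\eta)b-\epsilon k(S)$. This forces $a>0$, so $k(S)\le b/\epsilon$. The subtracted term in Eq. (18) is $e^{-\eta b+o(b)}$, and the bound follows.

(b) Here $\beta_S(w,1)\ge1-1/e$ for every $w$. Apply Eq. (18) with $a=1$ and $w=\lceil\zeta^{1-\rho-\eta}\rceil$, and let $\eta\downarrow0$. ∎

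### G. Proof of Corollary 1

Let $X$ be the sum of $\mathcal L_S$ over $w$ samples, and let $\bar X=wI_S$ be its mean under $Q$. The test $\{X\ge a\}$ has level at most $e^{-a}$. Conversely, every test $\varphi$ of level $e^{-a}$ satisfies
$$\mathbb E_Q[\varphi]\le Q(X>a')+e^{a'-a}\qquad\text{for all }a'.\tag{19}$$
Fix $0<\eta<\min\{\eta_0,1\}/2$.

*Upper bound.* Let $w=\lceil T((1+2\eta)b)\rceil$, and consider any $S$ with $a=(1+\eta)b-\epsilon k(S)>0$. Then $\bar X\ge a+\eta b$. Since $a+\eta b\le3b$, this implies $\bar X-a\ge\eta\bar X/3$. Chernoff's bound with $u=-\eta/(6c_0)$ in Eq. (11) gives
$$Q(X<a)\le e^{-\eta^2\bar X/(36c_0)}\le e^{-\eta^3b/(36c_0)}.$$
So $D_+\le w$ for all small $\xi$.

*Lower bound.* Let $w=\lfloor T((1-2\eta)b)\rfloor$, let $S$ attain the maximum in $T((1-2\eta)b)$, and let $a=(1-\eta)b-\epsilon k(S)$. Then $\bar X\le a-\eta b\le b$. Take $a'=a-\eta b/2$ in Eq. (19), and use Eq. (11) with $u=\eta/(4c_0)$. The power of every test is at most $e^{-\eta^2b/(16c_0)}+e^{-\eta b/2}$. So, for every $\xi$, we have $D_->w$ for large $b$.

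Theorem 5 with $\xi\downarrow0$ now gives
$$(1-o(1))\lfloor T((1-2\eta)b)\rfloor\le J^*\le(1+o(1))\lceil T((1+2\eta)b)\rceil.$$
The function $T$ is convex and nondecreasing, and $T((1+\eta_0)b)=O(T(b))$. Hence $T((1\pm2\eta)b)=(1+O(\eta))T(b)$. Letting $\eta\downarrow0$ proves the first claim.

For independent nodes, $\min_S\{TI_S+\epsilon k(S)\}=\sum_n\min\{TI_n,\epsilon\}$, which gives Eq. (12). For identical nodes, $T(y)=y/(NI)$ whenever $y\le\epsilon N$, which settles $\rho>1$. For $\rho<1$, apply Theorem 5(b) with $S=\emptyset$. ∎

### H. Proof of Corollary 2

Let $K=2N\gamma$, so that $K\sim\rho b/\epsilon$ and $K=o(N)$. Put $E_k=3(K-k)^2/(2N)$. Then $J_0=b/E_0\to\infty$ and $\log J_0=O(\log N)$. First let $\rho>1$. For $0<y<\rho$, define the continuous function
$$F(y)\triangleq\max_{0\le x\le y}\frac{y-x}{(1-x/\rho)^2}.$$
Fix $0<\eta<\min\{\rho-1,1/2\}$.

*Upper bound.* Let $w=\lceil(1-\eta)^{-3}F(1+\eta)J_0\rceil$, and consider $S$ with $k=k(S)<(1+\eta)b/\epsilon$. Let $Y$ be the sum of $1/2-p$ over all reports $p$ of $S$ in the window. Each omitted node accounts for a mean decrease of at most $1/2$. So every anomaly has $\mathbb E[Y]\ge w(K-k)/2$. Reject when $Y\ge(1-\eta)w(K-k)/2$.

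A uniform $p$ satisfies $\mathbb E[e^{u(1/2-p)}]\le e^{u^2/24}$. The level of the test is therefore at most $\exp(-(1-\eta)^2wE_k)$. For large $b$, uniformly in $k$, this is at most $\exp(-(1+\eta)b+\epsilon k)$. By Hoeffding's inequality, the miss probability is at most $\exp(-\eta^2wE_k/3)=e^{-\Omega(b)}$. So $D_+\le w$ for all small $\xi$.

*Lower bound.* Let $x$ attain $F(1-2\eta)$, and put $k=\lfloor xb/\epsilon\rfloor$ and $w=\lfloor F(1-2\eta)J_0\rfloor$. Give $k$ nodes the uniform law on $[0,2/N]$. Give the other nodes, which form $S$, the density $1+12\gamma'(1/2-p)$, where
$$\gamma'=\frac{(K-k)/2+1}{N-k}\to0.$$
The total mean decrease is at least $K/2$, so this is an admissible anomaly.

The log-likelihood ratio of one report in $S$ has mean $(6+o(1))\gamma'^2$ and variance $O(\gamma'^2)$. Its sum over $S$ and the window thus has variance $O(b)$ and mean
$$(1+o(1))wE_k=(1-2\eta-x+o(1))\,b.$$
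Let $a=(1-\eta)b-\epsilon k$. Chebyshev's inequality and Eq. (19) with $a'=a-\eta b/2$ give $\beta_S(w,a)\to1$. So $D_->w$ for large $b$.

Theorem 5 with $\xi\downarrow0$ and then $\eta\downarrow0$ yields $J^*/J_0\to F(1)$. The maximum in $F(1)$ is attained at $x=(2-\rho)^+$, which gives the stated values.

For $\rho<1$, give $\lceil K\rceil+2$ nodes the uniform law on $[0,2/N]$, leave the others nominal, and apply Theorem 5(b).

Finally, drop the privacy constraint and use only $k=0$, for any $\rho$. The test above, applied to a sliding window of length $\lceil(1-\eta)^{-2}J_0\rceil$, satisfies Eq. (2) and has vanishing miss probability. The anomaly above with $k=0$ and $w=\lfloor(1-2\eta)J_0\rfloor$ gives the matching lower bound through Eq. (9), which needs no privacy for $S=[N]$. Hence the non-private optimum is $(1+o(1))J_0$. ∎

## REFERENCES

[1] M. N. Kurt, Y. Yilmaz, X. Wang, and P. J. Mosterman, "Online privacy-preserving data-driven network anomaly detection," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 3, pp. 982–998, 2022.

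[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, no. 6, pp. 1897–1908, 1971.

[3] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, no. 3–4, pp. 211–407, 2014.

[4] R. Cummings, S. Krehbiel, Y. Mei, R. Tuo, and W. Zhang, "Differentially private change-point detection," in *Proc. NeurIPS*, 2018.

[5] C. L. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman, "The structure of optimal private tests for simple hypotheses," in *Proc. STOC*, 2019.

[6] L. Xie and R. Zhang, "Sequential change detection with differential privacy," *IEEE Trans. Inf. Theory*, vol. 72, no. 2, pp. 1319–1331, 2026.

[7] L. Zhang, L. Xie, and R. Zhang, "Sequential change detection for multiple data streams with differential privacy," arXiv:2604.13274, 2026.

[8] T. Berrett and Y. Yu, "Locally private online change point detection," in *Proc. NeurIPS*, 2021.

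[9] B. Jacobsen, T. Gonzalez, G. Brown, K. Fawaz, and A. Ramdas, "Optimal rates for differentially private hypothesis testing with e-values," arXiv:2605.28952, 2026.

[10] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan, "On the complexity of differentially private data release: Efficient algorithms and hardness results," in *Proc. STOC*, 2009.

[11] M. Lyu, D. Su, and N. Li, "Understanding the sparse vector technique for differential privacy," *Proc. VLDB Endow.*, vol. 10, no. 6, 2017.

[12] H. Kaplan, Y. Mansour, and U. Stemmer, "The sparse vector technique, revisited," in *Proc. COLT*, 2021.

[13] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer, "Lower bounds for differential privacy under continual observation and online threshold queries," in *Proc. COLT*, 2024.

[14] J. Fang, W. Dong, and K. Yi, "Shifted inverse: A general mechanism for monotonic functions under user differential privacy," in *Proc. ACM CCS*, 2022.

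[15] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke, "Privately evaluating untrusted black-box functions," in *Proc. STOC*, 2025.

[16] G. F. Steinke and T. Steinke, "Privately estimating black-box statistics," arXiv:2510.00322, 2025.

[17] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inf. Comput.*, vol. 108, no. 2, pp. 212–261, 1994.

[18] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *Proc. FOCS*, 2010.

[19] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, no. 1, pp. 171–176, 1958.
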